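# Minimum Bisection in Hypergraphs within a Factor $n^{1/4+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graph, the cheapest cluster with a prescribed number of vertices can be approximated within a logarithmic factor. In a hypergraph the problem is much harder, because one boundary hyperedge can be shared by many unrelated parts of the cluster. For Minimum Hypergraph Bisection, Räcke, Schwartz and Stotz obtained the factor $\tilde O(\sqrt n)$, and they ruled out $n^{1/4-\varepsilon}$ under the hypergraph Dense versus Random conjecture. We close this gap. For every fixed $\varepsilon>0$, we give a randomized polynomial time algorithm that finds a set of exactly $k$ vertices whose cut is within a factor $n^{1/4+\varepsilon}$ of the optimum. Degrees, weights and hyperedge sizes are arbitrary, and the set may be required to contain a given seed. The algorithm reads the whole hypergraph. Its exponent is optimal if the conjecture holds.

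## 1 Introduction

A good cluster is a set of vertices that cuts few hyperedges. In the most demanding form of the clustering problem we are given a number $k$, and we must return a set of exactly $k$ vertices with a cut close to the best possible. The case $k=n/2$ is *Minimum Hypergraph Bisection*.

Our starting point is the thesis of Huber [9], which looks for clusters in irregular hypergraphs with a discrete diffusion. It proves a mixing result, but the corresponding leaking result meets an obstacle. When a cluster is treated one starting vertex at a time, a boundary hyperedge is charged once for each of its vertices in the cluster, although the cut pays for it only once [9, Section 6.1]. This raises a question that goes beyond diffusions: how much of this overcounting must *any* efficient algorithm accept?

For bisection, the answer was known to lie between $n^{1/4}$, conditionally, and $\sqrt n$ [15]. The upper bound is a natural barrier, since it cannot be improved by a polynomial factor for general symmetric submodular functions given by an oracle [17].

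The goal of this paper is to reach $n^{1/4+\varepsilon}$ in randomized polynomial time, for every fixed $\varepsilon>0$. We do not try to recover the optimal cluster. We show that almost all of it can be exchanged for sets that we are able to find, with *exactly* the same total size. What remains lies in about $n^{1/4}$ individually cheap regions, and we accept the overcounting only for these.

Section 2 gives the background and the earlier work. Section 3 contains the theorem and its proof. Section 4 discusses optimality, seeds and conductance, and Section 5 lists some open questions.

## 2 Background

### 2.1 Hypergraphs

A hypergraph $H=(V,E,w)$ has $n$ vertices and positive rational weights, and its hyperedges are listed explicitly. We merge repeated hyperedges, so $|E|\le 2^n$. For $A\subseteq V$, let $\partial A$ be the set of hyperedges that meet both $A$ and $V\setminus A$, and let $\delta(A)=w(\partial A)$.

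For $P\subseteq V$, the hypergraph $H[P]$ has vertex set $P$ and the hyperedges $E[P]=\{e:e\subseteq P\}$. We write $\partial_PA$ and $\delta_P(A)$ for the boundary and the cut of $A\cap P$ in $H[P]$. We write $\Gamma_P(A)$ for the set of hyperedges that meet $A\cap P$ and are not contained in $P$.

The *border* of a family of sets is the union of their boundaries. A partition *splits* the hyperedges of its border. Given vertex weights $\mu\ge0$, a set $P$ is a *$\sigma$-expander for $\mu$* if
$$\delta_P(A)\ge\sigma\min(\mu(A),\mu(P\setminus A))\qquad\text{for all }A\subseteq P.$$
If no weights are named, then $\mu(A)=|A|$.

### 2.2 Known tools

**Submodular functions.** Submodular functions, such as $\delta_P$ and $w(\Gamma_P(\cdot))$, can be minimized in polynomial time. Maximizing a supermodular function on a lattice of sets over some of its variables gives a supermodular function of the others [16].

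**Sparsest cut.** The minimum of $\delta(A)/\min(\mu(A),\mu(V\setminus A))$ can be approximated within $O(\log n)$; see [3, 12] for stronger results. It suffices to solve the metric relaxation [10] with a length on each hyperedge, and to sweep the distance functions of Bourgain's embedding [11]. The value of the relaxation certifies success, so we repeat until we succeed. This is our only use of randomness.

**Sumsets.** A *symmetric progression* of rank $r$ is a set $\{\sum_{l\le r}z_lv_l: z_l\in\mathbb Z,\ |z_l|\le N_l\}$. It is *proper* if these sums are all distinct. We write $\ell X$ for the set of sums of $\ell$ elements of $X$.

**Fact 2.1** (Long Range Inverse Theorem of Nguyen and Vu [13]). *Fix $\gamma>0$. Let $X\subseteq\mathbb Z$ be finite, with $0\in X$ and $|\ell X|\le \ell^\gamma|X|$ for an integer $\ell\ge2$. Then $X$ lies in a proper symmetric progression of rank $r=O_\gamma(1)$ and cardinality $O_\gamma(\ell^{-r}|\ell X|)$.*

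### 2.3 Clusters of prescribed size in graphs

Feige and Krauthgamer [5] gave the first polylogarithmic approximation for graph bisection, and Räcke [14] improved it to $O(\log n)$. His method approximates the cuts of the graph by trees, on which the size constraint is met by dynamic programming. Hypergraph cuts do not admit such trees [15].

### 2.4 Clusters of prescribed size in hypergraphs

If the size constraint may be violated, Louis and Makarychev [12] approximate small set expansion within $\tilde O((n/k)\sqrt{\log n})$; see also [7]. For exact bisection, the closest work is that of Räcke, Schwartz and Stotz [15], whose factor $\tilde O(\sqrt n)$ is the best we know of. Our first step, which cuts the hypergraph into expanders and recombines them by dynamic programming, is theirs.

A special case is Minimum $k$-Union, in which we choose $k$ out of $n$ sets so as to minimize their union. Chlamtáč, Dinitz and Makarychev [2] approximate it within $n^{1/4+\varepsilon}$, building on the caterpillar algorithm of Bhaskara et al. [1]. Lemma 3.9 below uses the "hair" and "backbone" steps of these papers, together with the removal of popular elements and a version of the pruning in [2]. In Minimum $k$-Union the exact size is no difficulty, since surplus sets can be discarded for free. For cuts this is false.

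The trimming in Lemma 3.2 is related to boundary-linked decompositions [8]. The use of additive structure to reach an exact sum goes back to dense subset sum [6]; see [4] for the modern theory.

## 3 Cuts of exact size in irregular hypergraphs

In this section we prove the following result.

**Theorem 1.** *For every fixed $\varepsilon>0$ there is an algorithm, running in expected polynomial time, that takes a weighted hypergraph on $n$ vertices and an integer $0\le k\le n$, and returns a set $X$ with*
$$|X|=k,\qquad \delta(X)\le n^{1/4+\varepsilon}\min_{|S|=k}\delta(S).$$

The idea is as follows. We cut the optimal set $S$ into *atoms*. The algorithm *buys* sets of vertices, which means that it pays for their boundary once and then treats each of them as a smaller independent instance. We show that the atoms can be traded for parts of the bought sets without changing the total size. For small atoms this follows from the pigeonhole principle. For large atoms it can fail for arithmetic reasons, but then their sizes lie in a short progression, which we can guess and use in the next purchase. When few atoms are left, dynamic programming finishes the job.

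### 3.1 Preliminaries

Assume $\varepsilon<1/12$, and fix an integer $t$ that is large in terms of $\varepsilon$. We use $n$ only as an upper bound on the number of vertices. After increasing it by at most a constant factor, we may write
$$n=L^4,\qquad L=g^t,$$
where $g$ is a perfect square. Instances of constant size are solved exactly, so $g$ is large in terms of $t$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $t$. We write $x\lesssim y$ if $x\le g^Cy$ for an *absolute* constant $C$. It is enough to obtain a ratio $\lesssim L$.

The algorithm is recursive. For $|K|\le20L^3$, let $c(K,s)$ be the cut that it returns on $H[K]$ with target $s$. By induction, and since $\varepsilon<1/12$,
$$c(K,|A|)\le L\,\delta_K(A)\qquad\text{for all }A\subseteq K.\tag{1}$$

Fix an optimal set $S$. Let $w_0\ge0$ be the least value such that, after deleting all hyperedges of weight at most $w_0$, some union of components has $k$ vertices. This is a subset sum computation. If $w_0=0$ we are done. Otherwise $w_0\le\delta(S)\le|E|w_0$, so by trying $n+1$ scalings we may assume $1/2\le\delta(S)\le1$.

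We will twice use the following inequality, valid for $B\subseteq P$ and every $A$:
$$\delta_P(B\setminus A)\le\delta_P(B)-w(\partial_PB\cap E[A])+\delta_B(A).\tag{2}$$
Indeed, a hyperedge cut by $B\setminus A$ is not inside $A$. It either leaves $B$, or it lies inside $B$ and is cut by $A$.

**Lemma 3.1** (Decomposition). *Given $\mu$ and $\sigma$, we can partition $V$ into $\sigma$-expanders for $\mu$ so that, for every $X\subseteq V$, the split hyperedges that meet $X$ weigh at most $\Lambda(\sigma\mu(X)+\delta(X))$. Here $\Lambda=O(\log^2n)$.*

*Proof.* Run the sparsest cut algorithm on a current piece $P$. Either it certifies expansion, or it finds a cut of weight less than $\sigma'\mu(B)$ for both of its sides $B$, where $\sigma'=O(\sigma\log n)$. Take the side with fewer vertices, and let $B$ be a subset of it that minimizes $\delta_P(B)-\sigma'\mu(B)$. The minimum is negative, so $B\ne\emptyset$. Replace $P$ by $B$ and $P\setminus B$.

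By minimality and (2), the newly split hyperedges inside $X$ weigh at most $\sigma'\mu(B\cap X)+\delta_B(X)$. Each vertex and each hyperedge lies inside at most $\log_2n$ of the sets $B$. Finally, a hyperedge that meets $X$ without being inside it belongs to $\partial X$. ∎

To *trim* a set $P$ with parameters $\sigma,\alpha$, we divide it into its *body* $B_P$ and the rest. The body is a minimizer of
$$\alpha\,w(\Gamma_P(B))+\delta_P(B)+\sigma|P\setminus B|,\qquad B\subseteq P.\tag{3}$$

**Lemma 3.2** (Trimming). *For every $A\subseteq P$:*

*(a) the hyperedges of $\partial_PB_P$ that meet $A$ weigh at most $\sigma|A|+\delta_P(A)$;*

*(b) if $\alpha\le1$, the hyperedges of $\partial B_P$ that avoid $A$ weigh at most $(\delta_P(A)+\sigma|P\setminus A|)/\alpha$.*

*Proof.* Write $B=B_P$. Comparing $B$ with $B\setminus A$ and using (2), the hyperedges of $\partial_PB$ inside $A$ weigh at most $\sigma|A|+\delta_B(A)$. The other hyperedges in (a) belong to $\partial_PA\setminus E[B]$. This proves (a).

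Now compare $B$ with $B\cap A$. In (3), we save at least $\alpha w(e)$ on each hyperedge $e$ counted in (b), and we pay at most $\delta_P(A)+\sigma|P\setminus A|$ more. ∎

**Reduction to $k\le L^3$.** Apply Lemma 3.1 with $\sigma=L^{-3}$. The split hyperedges weigh at most $\Lambda L$. In each piece $P$, one of $S\cap P$ and $P\setminus S$ has at most $L^3$ vertices. Suppose we can reach a ratio $\lesssim L$ for all targets up to $L^3$. We do so in each $H[P]$, keeping the same $L$, allow complements, and combine the answers by a knapsack computation. The result has cut $\lesssim L$, because $\sum_P\delta_P(S)\le1$. From now on we therefore assume $|S|=k\le L^3$.

### 3.2 Anchors and atoms

We build a sequence of finer and finer partitions, starting from $\{V\}$. One *step* applies Lemma 3.1 to $H[C]$ for each current cell $C$, and then trims each resulting piece $P$ with the same $\sigma$.

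- The step of *level* $i$, for $1\le i\le3t+1$, uses $\sigma_i=g^i/L^3$ and $\alpha=\sigma_i|P|/g^3$.
- Between levels $t$ and $t+1$ we insert the *fine* step, with $\sigma=\sigma_t=L^{-2}$ and $\alpha=1/L$. Its pieces before trimming are called *parts*. After trimming they give the *fine cells*.

Consider a partition of the sequence whose last step used $\sigma$. By Lemmas 3.1 and 3.2(a), for every $X$,
$$w(\text{split hyperedges that meet }X)=O(\Lambda)\,(\sigma|X|+\delta(X)).\tag{4}$$

The remaining definitions depend on $S$ and are used only in the analysis. Let $S_0=S$. A piece $P$ of level $i$ is *major* if $|S_{i-1}\cap P|>|P|/2$. Its body, if nonempty, is an *anchor* of level $i$. We obtain $S_i$ from $S_{i-1}$ by deleting these anchors. Anchors are pairwise disjoint.

**Lemma 3.3.**

*(a) $|S_i|\le4^iL^3/g^i$. Hence the anchors cover $S$, and those of level greater than $i$ have total size $O(L^3/g^i)$.*

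*(b) Every anchor $B$ has $|B|\le2L^3$ and $\delta(B)\le2g^3$.*

*(c) There is a set $T\subseteq E$ of weight at most $g^2$ that contains $\partial S$, and contains $\partial(S\cap B)$ for every anchor $B$.*

*Proof.* We use induction on $i$. Put $\partial S$ into $T$. At each step, add the newly split hyperedges that meet the current set $S_{i-1}$ (for the fine step, $S_t$).

In each current cell $C$, the set $S_{i-1}\cap C$ is empty or equal to $S\cap C$. Thus $\sum_C\delta_C(S_{i-1})\le1$, and the step adds weight at most $2\Lambda(\sigma_i|S_{i-1}|+1)=O(\Lambda g)$. So $w(T)\le g^2$ throughout. This gives (c).

Let $P$ be major. Then $\Gamma_P(S)\subseteq T$, and $\sigma_i|P\setminus S|\le\delta_P(S)$ by expansion. Comparing $B_P$ with $S\cap P$ in (3) gives
$$|P\setminus B_P|\le|P|/g+2\delta_P(S)/\sigma_i.$$
Any other piece contains at most $\delta_P(S)/\sigma_i$ vertices of $S_{i-1}$. Hence $|S_i|\le2|S_{i-1}|/g+2/\sigma_i$, which proves (a).

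Comparing $B_P$ with $\emptyset$ gives $w(\Gamma_P(B_P))\le g^3$ and $\delta_P(B_P)\le\sigma_i|P|=O(g)$. This proves (b). ∎

We now partition $S$ into *atoms*. A *shallow* atom is a nonempty set $S\cap C$, where $C$ is a fine cell inside an anchor of level at most $t$. A *deep* atom is a nonempty set $S\cap B$, where $B$ is an anchor of level greater than $t$. Every atom lies in one anchor and in one fine cell.

Let $q=3g^4L$, and call a part $Q$ *full* if $|S\cap Q|>|Q|/2$. Two kinds of atoms can be numerous.

- *Dust* consists of the shallow atoms of size at most $q$, and of the deep atoms whose anchor has level at most $2t$ and size at most $q$.
- *Items* are the shallow atoms of size greater than $q$ that have the form $S\cap B_Q$ for a full part $Q$.

**Lemma 3.4.** *The other atoms lie in $O(L)$ anchors, and only $O(L)$ of them lie in parts that are not full.*

*Proof.* By Lemma 3.3(a), there are $O(L^2/q+L)=O(L)$ deep atoms that are not dust. By expansion, the parts that are not full contain at most $L^2$ vertices of $S$ in total, and so at most $L$ atoms of size greater than $q$.

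It remains to consider shallow atoms of size greater than $q$ that lie in $Q\setminus B_Q$ for a full part $Q$. Only $O(L)$ anchors are larger than $L^2$. If $Q$ lies in any other anchor, then (4) and Lemma 3.3(b) give $w(\Gamma_Q(S))\le g^4$. Comparing $B_Q$ with $S\cap Q$ in (3), we get
$$q<|Q\setminus B_Q|\le g^4L+2L^2\delta_Q(S).$$
So $\delta_Q(S)>1/L$, which holds for at most $L$ parts. ∎

### 3.3 Changing the solution

The algorithm maintains a family of disjoint *blocks*. Each block has size at most $20L^3$ and lies in one fine cell. To *buy* a set, we delete the existing blocks from it, intersect it with the fine cells, and declare the results to be new blocks.

The analysis maintains a *plan*. This consists of a number $0\le s_K\le|K|$ for each block $K$, and of a *residue* $S'$, which is a union of atoms with all blocks deleted. We always have
$$\sum_Ks_K+|S'|=k.$$
The *charge* of the plan is $\sum_Kc(K,s_K)$. An atom *remains* if it meets $S'$.

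Initially $S'=S$. When a block $K$ is created, we set $s_K=|S'\cap K|$ and delete $K$ from $S'$. Two atoms in one fine cell lie in different anchors, so (1) and Lemma 3.3(c) give
$$c(K,|S'\cap K|)\le L\,w(T\cap E[K]).\tag{5}$$
Hence all creations of blocks together add at most $g^2L$ to the charge.

We now state the main lemmas and deduce the theorem. Their proofs follow in Sections 3.4 to 3.7. The first lemma says what we are able to buy. It is important that the factor $L$ does not appear in its last bound.

**Lemma 3.5** (Buying). *Let $\mathcal Q$ be a family of disjoint nonempty vertex sets, and let $\omega(A)=\sum_{Q\in\mathcal Q}|A\cap Q|/|Q|$. Suppose that some set $W$ has $\delta(W)\le\beta$, $|W|\le d$ and $\omega(W)\ge1$. Suppose also that each $Q\in\mathcal Q$ is a $(2g\beta/\omega(W))$-expander for $\omega$.*

*Given $\mathcal Q$, $\beta$ and $d$, we can compute in polynomial time a list of candidates. One of them consists of a set $X$, and of sets $A_Q\subseteq X\cap Q$ with $|A_Q|>|Q|/2$ for at least $\omega(W)/g$ members $Q$, such that*
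$$\delta(X)\le g^3L\beta,\qquad|X|\le gd,\qquad\sum_Q\delta_Q(A_Q)\le9g\beta.$$

The second lemma is about integers. Let $r_0\ge1$ be the rank bound of Fact 2.1 for $\gamma=6$. A *chart* consists of integers $1\le N_1,\dots,N_r\le n$, with $r\le r_0$, and of rationals $v_1,\dots,v_r$ whose numerators and denominators are at most $r!\,n^r$ in absolute value. There are $n^{O(1)}$ charts.

The *volume* of a chart is $\prod_l(2LN_l+1)$. The chart *covers* $s$ if $s=\sum_lz_lv_l$ for integers $|z_l|\le N_l$. We fix one such vector $z(s)$, and we call $(\lfloor g^3z_l(s)/N_l\rfloor)_{l\le r}$ the *shade* of $s$. The number of shades is $\lesssim1$.

**Lemma 3.6** (Exchange). *Let $s_1,\dots,s_j$ be positive integers with sum at most $n$, covered by a chart of volume $\nu\le2Ln+1$. For each $i$, let $x_i$ be a covered integer with the same shade as $s_i$. Then there are a set $I\subseteq[j]$ and disjoint sets $J_0,J_1\subseteq[j]$ such that*
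$$\sum_{i\in I}x_i+\sum_{i\in J_0\cup J_1}s_i=\sum_{i=1}^js_i,\qquad|J_0|\le j/g+g^4L.$$
*Moreover, either $J_1$ is empty, or a chart of volume at most $\nu/\sqrt g$ covers all $s_i$ with $i\in J_1$.*

Together, these lemmas give the following.

**Lemma 3.7.** *We can compute $n^{O(1)}$ families of blocks with the following property. One of them has a border of weight $\lesssim L$, and admits a plan of charge $\lesssim L$ in which $\lesssim L$ dust atoms and items remain.*

*Proof of Theorem 1.* Fix one of these families. Let $B$ be a body of any level with $|B|\le2L^3$. Its *fragments* are its intersections with the fine cells, with the blocks deleted. Let $o(B)$ be the weight of the border of its intersections with the fine cells.

We choose pairwise disjoint bodies, and a size $s_K$ for every block and every fragment $K$ of a chosen body. The sizes must sum to $k$, and we minimize
$$\sum_Bo(B)+\sum_Kc(K,s_K).\tag{6}$$
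The bodies form a laminar family, so this is a knapsack computation on a forest. The union of the corresponding recursive solutions has exactly $k$ vertices. Its cut is at most (6) plus the weight of the border of the blocks. We return the best set over all families.

Consider the family promised by Lemma 3.7. Choose the anchors that meet the residue, and take all sizes from the plan. By Lemma 3.4, the number of these anchors is $\lesssim L$. By (4) and Lemma 3.3,
$$\sum_Bo(B)\lesssim\sum_B\big(|B|/L^2+\delta(B)\big)\lesssim L.$$
Inequality (5) also holds for fragments, so the second sum in (6) is $\lesssim L$ as well.

Finally, there are $n^{O(1)}$ recursive calls, each on $O(n^{3/4})$ vertices. The exponents form a geometric series, so the total time is polynomial. ∎

### 3.4 Removing the dust

This is the first half of the proof of Lemma 3.7. A *dust vertex* is a vertex of a dust atom. A *grain* is a set of at most $2q$ vertices inside one fine cell.

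**Lemma 3.8.** *Given $U\subseteq V$, we can find a family of grains, with a border of weight $\lesssim L$, that covers at least $1/g^2$ times as many vertices of $U$ as there are dust vertices in $U$.*

*Proof.* We try both kinds of dust, shallow and deep, and all values of $m$. Among the results that respect the bound on the border, we keep the one that covers the most. So suppose that $U$ has exactly $m\ge1$ dust vertices of its more common kind.

For shallow dust, let $W=S$ and $d=L^3$, and use the fine partition. For deep dust, let $W=S_t$ and $d=gL^2$, and use the partition of level $2t$. In both cases $\delta(W)\le g^2$ and $|W|\le d$ by Lemma 3.3. Also, each of the $m$ vertices lies in a cell $C$ with $|W\cap C|\le q$.

Let $\eta=2g^2q/m$. For $v\in U$ in a cell $C$, let $C_v$ minimize $\delta_C(A)/\eta+|A|/q$ over $v\in A\subseteq C$. Call $v$ *loose* if the minimum is at most $2$. Fewer than $m/(2q)$ cells have $\delta_C(W)>\eta$. Taking $A=W\cap C$, we see that more than $m/2$ vertices of $W$ are loose.

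Apply Lemma 3.5 with $\beta=g^2$ to the singletons of the loose vertices. The set $X$ contains at least $m/(2g)$ loose vertices. Take $\lceil m/(2g)\rceil$ of them, and output their grains $X\cap C_v$.

A hyperedge in the border lies in $\partial X$, or is a split hyperedge that meets $X$, or lies in one of the sets $\partial_CC_v$. The first two kinds weigh $\lesssim L$, by Lemma 3.5 and (4). The third kind weighs at most $2\eta m\lesssim L$. ∎

The grains that we find may lie inside $S$, and then they offer no room for an exchange. In that case, however, they tell us where $S$ is. The next procedure uses this.

For $m=n,n/2,n/4,\dots$, as long as $m\ge1$, let $U$ be the set of vertices outside the blocks, and let $m'=m/(2\lceil\log_2n\rceil)$. Repeat the following at most $\lceil\log_2n\rceil$ times, stopping if $U$ is empty.

1. Apply Lemma 3.8 repeatedly to the uncovered vertices of $U$, until a call covers fewer than $m'/g^2$ of them. Discard that last call. Group consecutive calls into *batches*, closing a batch as soon as it has newly covered at least $20m$ vertices. A batch consists of $\lesssim1$ calls. Let $U'$ be the set of vertices of $U$ covered by the closed batches.
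2. For each closed batch, open a side branch that buys its grains and ends the procedure.
3. In the main branch, buy the grains of the unfinished batch. If $U'\ne\emptyset$, also buy a set $X$ that minimizes
$$\delta(X)+|X|/L^3+20|U'\setminus X|/|U'|.\tag{7}$$
Replace $U$ by $U'$ with all blocks deleted.

The minimum of (7) is at most $20$. By (4), on every branch the blocks therefore have a border of weight $\lesssim L$. We claim that on some branch there is a plan in which fewer than $2q$ dust atoms remain.

Suppose that at most $m$ dust vertices lie outside the blocks when we reach $m$. This is true for $m=n$. There are two cases.

*Case 1: every closed batch newly covers fewer than $m$ vertices outside $S$.* Then $|U'\setminus S|\le|U'|/20$, so $S$ has value at most $3$ in (7). Hence $|U'\setminus X|\le3|U'|/20$, and $U$ eventually becomes empty. Each repetition abandons fewer than $m'$ dust vertices. So at most $m/2$ dust vertices lie outside the blocks when we move on. If this case holds for all $m$, no dust remains on the main branch.

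*Case 2: some closed batch newly covers at least $m$ vertices outside $S$.* Follow its side branch. Each block $K$ of the batch has *room* $|K|-s_K\le2q$. The total room is at least the number of dust vertices in the residue.

Suppose that $2q$ dust atoms remain. Let $0=a_0<a_1<\dots<a_{2q}$ be the prefix sums of their sizes in the residue. Let $b_i$ be the least prefix sum of the rooms with $b_i\ge a_i$. Then $0\le b_i-a_i<2q$, so there are $i<i'$ with
$$a_{i'}-a_i=b_{i'}-b_i.$$
Remove the corresponding atoms from the residue, and set $s_K=|K|$ in the corresponding blocks. The total size is unchanged, and the charge does not increase. The total room still dominates the dust, so we can repeat. This proves the claim.

### 3.5 Removing the items

We continue every branch, and we analyze the one just found. For a part $Q$, let $K_Q$ be $B_Q$ with the present blocks deleted. From now on we buy only bodies $B_Q$ with $L\le|Q|\le2L^3$, so the sets $K_Q$ do not change. The *size* of a remaining item is $|S\cap K_Q|$. By Lemma 3.4, at most $3q$ parts that are not full meet the residue.

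**One call.** Let $\mathcal Q$ be a pool of parts of size at least $L$, of which $M\ge3q$ are full. Then $\omega(S)\ge M/2$, and each of these parts is a $(1/L)$-expander for $\omega$. So Lemma 3.5 applies with $W=S$, $\beta=1$ and $d=L^3$. It returns at least $M/(2g)$ parts.

Their bodies have a border of weight $\lesssim L$. Indeed, the hyperedges of this border that meet $X$ are bounded by (4). By Lemma 3.2(b) and expansion, the others weigh at most $2L\sum_Q\delta_Q(A_Q)\le18gL$.

A *call* takes the largest candidate family that respects this bound on the border, buys its bodies, and removes its parts from the pool.

**Many calls.** Make $g^2$ calls on one pool, and let $M^*$ be the number of full parts left in it. Suppose that $M^*\ge3q$.

If at least half of the parts returned by a call are full, the number of full parts in the pool is multiplied by at most $1-1/(4g)$. This happens at most $4g\ln n+1$ times. Every other call returns at least $M^*/(4g)$ parts that are not full. So we buy at least $2M^*$ such parts, and at least $M^*$ of them avoid the residue. Their blocks have $s_K=0$, and we call them *spare*.

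**One round.** Suppose that some remaining items are *active*, and that we have a chart that covers their sizes. Consider the pairs $(Q,s)$ in which $1\le s\le|K_Q|$ is covered and $c(K_Q,s)\le n$. The *color* of such a pair consists of the shade of $s$ and of the integer
$$\lfloor\log_2(1+n\,c(K_Q,s))\rfloor.$$
There are $\lesssim1$ colors. By (5), each active item, taken with its own size, has a color.

For each color in turn, make $g^2$ calls on the pool of unbought parts that have a pair of this color. The added border weighs $\lesssim L$. The algorithm does nothing else in the round, and the rest is analysis.

Items whose bodies were bought have left the residue. For each color, the number of active items still in the residue is at most its value $M^*$. If $M^*<3q$, we set these items aside. Otherwise we give each item $i$ its own spare block, together with a size $x_i$ of the same color.

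Apply Lemma 3.6 to the sizes $s_i$ of the items that have a spare block. For $i\in I$, put the size $x_i$ into the spare block. Among these items, keep only those of $J_0\cup J_1$ in the residue. The total size is unchanged.

A spare block costs at most $1/n$ plus twice the value $c(K_Q,s_i)$ of its item. By (5), the charge grows by at most $2g^2L+1$. We set the items of $J_0$ aside. Those of $J_1$ stay active, with the new chart.

**All rounds.** An *epoch* starts with all $j$ remaining items active, and with the chart $r=1$, $N_1=n$, $v_1=1$. The volume starts below $n^2=g^{8t}$ and drops by a factor $\sqrt g$ in each round. So after at most $16t$ rounds no item is active.

The number of items that remain is then at most $j/\sqrt g$, plus a term $\lesssim L$. After $8t$ epochs it is $\lesssim L$. There are $O(1)$ rounds in total, so the algorithm can try all sequences of charts. This proves Lemma 3.7. ∎

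### 3.6 Proof of the exchange lemma

Let $b=\lceil4L\ln n\rceil$. Call a set of at most $b$ indices *rich* if its numbers $s_i$ have more than $\nu/g$ distinct subset sums. Initially all indices are *fresh*, and $I=J_0=\emptyset$. We maintain the identity of the lemma, with the fresh indices in place of $J_1$.

Suppose that there are at least $g^3b$ fresh indices, and that they contain $g^2$ disjoint rich sets $R_1,\dots,R_{g^2}$. Extend these to disjoint sets $G_1,\dots,G_{g^2}$ of $gb$ fresh indices each. For $A\subseteq R_h$, let
$$y(h,A)=\sum_{i\in G_1\cup\dots\cup G_h}(x_i-s_i)+\sum_{i\in A}s_i.$$
Equal shades give $|z_l(x_i)-z_l(s_i)|\le N_l/g^3$. Hence $y(h,A)=\sum_lz_lv_l$ for integers $|z_l|\le2bN_l$. So $y$ takes at most $(2b/L)^r\nu\le g\nu$ values.

Each $h$ gives more than $\nu/g$ values. Therefore $y(h,A)=y(h',A')$ for some $h<h'$. With $G=G_{h+1}\cup\dots\cup G_{h'}$, this reads
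$$\sum_{i\in G}x_i+\sum_{i\in A'}s_i=\sum_{i\in G\cup A}s_i.$$
Notice that $A\cap G=\emptyset$ and $A'\subseteq G$. The indices of $G\cup A$ stop being fresh. We add $G$ to $I$ and $A'$ to $J_0$. Since $|A'|\le|G|/g$, all such moves together put at most $j/g$ indices into $J_0$.

Repeat as long as possible. If fewer than $g^3b$ fresh indices are left, move them to $J_0$ and stop. Otherwise, move a maximal family of disjoint rich sets to $J_0$. This is at most $g^2b$ indices, and the fresh indices now contain no rich set.

Start from $\Sigma=\{0\}$. While some fresh $i$ has
$$|(\Sigma+s_i)\setminus\Sigma|>|\Sigma|/(2L),$$
replace $\Sigma$ by $\Sigma\cup(\Sigma+s_i)$ and move $i$ to $J_0$. Since $\Sigma\subseteq[0,n]$, this happens at most $b$ times. The indices used do not form a rich set, so $|\Sigma|\le\nu/g$. The bound on $|J_0|$ follows.

Let $J_1$ be the set of indices that are still fresh, and let $X=\{0\}\cup\{s_i:i\in J_1\}$. The function $y\mapsto|(\Sigma+y)\setminus\Sigma|$ is subadditive. So every $y$ in the sumset $LX$ has $|(\Sigma+y)\cap\Sigma|\ge|\Sigma|/2$. These intersections sum to $|\Sigma|^2$ over all integers $y$, which gives
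$$|LX|\le2|\Sigma|\le2\nu/g.$$

We also have $|LX|\le Ln+1\le L^6$. If $J_1\ne\emptyset$, Fact 2.1 places $X$ in a proper progression with
$$\prod_l(2LN_l+1)\le L^r\prod_l(2N_l+1)=O(|LX|)\le\nu/\sqrt g.$$
Drop the coordinates with $N_l=0$. The volume bound forces $N_l\le n$. The generators solve the linear system $\sum_lz_l(s)v_l=s$, $s\in X$. By Cramer's rule, we may replace them by a rational solution with numerators and denominators at most $r!\,n^r$. This is the required chart. ∎

### 3.7 Proof of the buying lemma

We need a version of Minimum $k$-Union in which a set may be covered only partially.

**Lemma 3.9.** *Let $a=3^{-4t-4}$, and let $F$ be a set with positive weights. Let $\pi_u:2^F\to[0,1]$ be at most $n$ nondecreasing supermodular functions, computable in polynomial time, and let $\Pi=\sum_u\pi_u$. Suppose that some $R^*\subseteq F$ of weight at most $\tau$ has $\pi_u(R^*)\ge1-a$ for at least $p$ indices $u$. Given $p$ and $\tau>0$, we can find in polynomial time a set $R$ with*
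$$w(R)=O(g^2L\tau),\qquad\Pi(R)\ge p/8.$$

*Proof of Lemma 3.5.* Try all powers of two $M$, and consider the one with $M\le\omega(W)<2M$. Let $\lambda=g\beta/M$, so that each $Q$ is a $\lambda$-expander for $\omega$.

Apply Lemma 3.1 with the weights $\omega$ and with $\sigma=\sqrt g\,\beta/M$. Let $F$ be the set of split hyperedges, and let $R^*$ consist of those that meet $W$. Then $w(R^*)\le\tau:=3\Lambda\sqrt g\,\beta$.

For a piece $P$ and $R\subseteq F$, let $\operatorname{val}_P(R)$ be the maximum of
$$\sum_Q\Big(\omega(A_Q)-\frac{\delta_Q(A_Q)}\lambda\Big)-\frac{\delta_P(A)}\lambda-\frac{M|A|}{\sqrt g\,d}\tag{8}$$
over $A\subseteq P$ with $\Gamma_P(A)\subseteq R$, and over $A_Q\subseteq A\cap Q$. The objective is supermodular, and the constraints are preserved by unions and intersections. So $\operatorname{val}_P$ is computable, nondecreasing and supermodular, with values in $[0,\omega(P)]$.

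Call $P$ *heavy* if $\omega(W\cap P)>\omega(P)/2$. We claim that, as $g\to\infty$,
$$\sum_{P\text{ heavy}}\big(\omega(P)-\operatorname{val}_P(R^*)\big)=o(M).\tag{9}$$
Take $A=W\cap P$. Take $A_Q=A\cap Q$ if this is more than half of $Q$, and $A_Q=\emptyset$ otherwise. There are three losses.

- By expansion, $\sum_P\min(\omega(W\cap P),\omega(P\setminus W))\le M/\sqrt g$.
- The last two terms of (8) total at most $M/g+M/\sqrt g$.
- Fix $Q$, and let $e_Q=w((R^*\cup\partial W)\cap E[Q])$. Any union of the sets $W\cap P\cap Q$ has cut at most $e_Q$ in $H[Q]$. Consider those sets that have weight at most $1/2$. If their total weight is at most $1/2$, it is at most $e_Q/\lambda$ by expansion. Otherwise some union of them has weight in $[1/4,1/2]$, so $e_Q/\lambda\ge1/4$. In both cases they weigh at most $4e_Q/\lambda$. With the term $\delta_Q(A_Q)/\lambda$, the loss over all $Q$ is at most $5(\tau+\beta)/\lambda=o(M)$.

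This proves (9). The heavy pieces have total weight between $M/2$ and $4M$. So those with $\operatorname{val}_P(R^*)\ge(1-a)\omega(P)$ weigh at least $M/4$. Pieces of weight below $M/(8n)$ account for at most $M/8$. Hence some dyadic range $[y,2y)$ contains the weights of $p$ of these pieces, where
$$\Omega(M/\log n)\le py\le4M.$$

We try all $y$ and $p$. Apply Lemma 3.9 to the functions $\operatorname{val}_P/\omega(P)$ of all pieces with weight in this range. For the resulting set $R$, take maximizers of (8). By expansion, we may assume that each nonempty $A_Q$ is more than half of $Q$. So each $Q$ is used by at most one piece.

Add pieces one at a time until the total of the $\omega(A_Q)$ reaches $py/8$. This total is then at most $9M$. Let $X$ be the union of the corresponding sets $A$. Since (8) is nonnegative on each piece,
$$\sum_Q\delta_Q(A_Q)+\sum_P\delta_P(X)\le9M\lambda=9g\beta,\qquad|X|\le9\sqrt g\,d.$$
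Thus $\delta(X)\le w(R)+9g\beta\le g^3L\beta$. The number of sets $Q$ used is at least $py/8\ge\omega(W)/g$. ∎

*Proof of Lemma 3.9.* Scale the weights so that $\tau=p/(g^2L)$. We want $w(R)=O(p)$. Call $u$ *promised* if $\pi_u(R^*)\ge1-a$. We will use the following consequence of supermodularity:
$$\pi_u(B\cap B')\ge\pi_u(B)+\pi_u(B')-1.\tag{10}$$

Let $B_u\subseteq F$ minimize $w(B)/\tau+(1-\pi_u(B))/a$, and keep $u$ if the minimum is at most $2$. All promised indices are kept. If $2\tau\le1$, the union of $p$ kept sets $B_u$ is an answer. So assume $2\tau>1$.

*Improvements.* Let $\mathcal W$ be a family of at most $p$ indices. To *improve* a set $\Phi\subseteq F$ on $\mathcal W$ is to add to it a set $R\subseteq F\setminus\Phi$ with
$$w(R)<G(R):=\sum_{u\in\mathcal W}\big(\pi_u(\Phi\cup R)-\pi_u(\Phi)\big).$$
The algorithm stops and returns $\Phi$ as soon as $\Pi(\Phi)\ge p/8$. So any sequence of improvements costs at most $9p/8$.

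If no improvement exists, we can compute a vector $0\le f\le w$, supported outside $\Phi$, such that
$$f(R)\ge G(R)\text{ for all }R,\qquad f(F)\le|\mathcal W|.\tag{11}$$
To do so, lower the coordinates of $w$ one by one as far as $f\ge G$ allows. Each element then lies in a tight set, and unions of tight sets are tight.

*The algorithm.* A *stage* is a tuple $(\mathcal U,\Phi,(B_u),\Delta,b)$ such that
$$w(B_u\setminus\Phi)\le\Delta,\qquad\pi_u(B_u)\ge1-b\qquad\text{for all }u\in\mathcal U.$$
The first stage consists of the kept indices, with $\Phi=\emptyset$, $\Delta=2\tau$ and $b=3a$.

Suppose first that $\Delta=1$. If $|\mathcal U|\ge p$, we add $p$ of the sets $B_u$ to $\Phi$ and stop. Otherwise we *record* the family $\mathcal U$.

Suppose now that $\Delta>1$, and let $D=p/\Delta$. For $\mathcal W\subseteq\mathcal U$, let $\Phi_{\mathcal W}$ be the set of elements outside $\Phi$ that lie in more than $|\mathcal W|/D$ of the sets $B_u$, $u\in\mathcal W$. It weighs at most $p$. Add $\Phi_{\mathcal U}$ to $\Phi$. Then build a tree of families, of depth $12t$ and with root $\mathcal U$, as follows.

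- *Hair.* If $|\mathcal W|>p$, its children are the families $\{u\in\mathcal W:e\in B_u\}$, for $e\notin\Phi\cup\Phi_{\mathcal W}$.
- *Backbone.* If $|\mathcal W|\le p$ and $\Phi$ can be improved on $\mathcal W$, improve it and rebuild the tree. Otherwise take $f$ from (11), and let $h(u)=\min(1,f(B_u))$ for $u\in\mathcal U$. The children are the sets $\{u:h(u)>\xi\}$, for $0<\xi<1$.

When the tree is complete, record the family $\mathcal D=\{u:\pi_u(\Phi)>1/4\}$, which has at most $p/2$ members.

Every family $\mathcal W$ of the tree with $|\mathcal W|>p$ then starts a new stage. Set $\Phi'=\Phi\cup\Phi_{\mathcal W}$. For $u\in\mathcal W$, let $B'_u\subseteq B_u$ minimize
$$2g\,w(B\setminus\Phi')/\Delta+(1-\pi_u(B))/b,\tag{12}$$
and keep $u$ if the minimum is at most $2$. The new parameters are $\max(1,\Delta/g)$ and $3b$.

A chain of stages has at most $4t$ transitions. So $b\le1/4$ and $w(\Phi)=O(p)$ throughout, and the running time is polynomial. Finally, starting from $Y=\emptyset$, we improve $Y$ on the recorded families for as long as possible.

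*Analysis.* Suppose that no set ever reaches $\Pi\ge p/8$. Call a promised index *good* if $\pi_u(Y)\le1/4$. There are at least $p/2$ good indices. Since $R^*\setminus Y$ does not improve $Y$,
$$\text{each recorded family has at most }2\tau\text{ good members.}\tag{13}$$

In every stage, $D=p/\Delta$ satisfies $L<D\le p$. Define $\gamma\in(0,1)$ by $D^{1-\gamma}=L$. If $D=n^\kappa$, then $\gamma=1-1/(4\kappa)\le\kappa$, because $(2\kappa-1)^2\ge0$. This is where the exponent $1/4$ comes from. It gives
$$n^\gamma\le D,\qquad(D/n)^\gamma\ge1/L.\tag{14}$$

Write $T_u=B_u\cap R^*$. A stage is *sound* if there is a set $\mathcal S\subseteq\mathcal U$ of good indices with $\pi_u(T_u)\ge1-b$ and
$$|\mathcal S|=\Omega\big(p\,(\max(|\mathcal U|,p)/n)^\gamma\big).$$
The hidden constant starts at $1/2$ and will lose a factor $8$ in each transition. The first stage is sound, by (10).

By (14), a sound stage has $|\mathcal S|=\Omega(g^2\tau)$. So (13) rules out $\Delta=1$. We will reach a contradiction by showing that every sound stage with $\Delta>1$ starts another sound stage.

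*Pruning.* Let $\mathcal S_1=\mathcal S\setminus\mathcal D$. By (13), this is at least half of $\mathcal S$. Let $\theta=|\mathcal S_1|/(8\tau)$, and let $T'\subseteq F$ minimize
$$\theta w(T')+\sum_{u\in\mathcal S_1}\min(1/4,\,w(T_u\setminus T')).$$
The choice $R^*$ has value at most $|\mathcal S_1|/8$. Therefore
$$\mathcal S'=\{u\in\mathcal S_1:w(T_u\setminus T')<1/4\}$$
has at least $|\mathcal S|/4$ members.

By minimality, $\theta w(R)\le\sum_{u\in\mathcal S'}\min(1,w(T_u\cap R))$ for all $R\subseteq T'$. Put each $e\in T'$ into $R$ with probability $f(e)/w(e)$. Jensen's inequality gives, for every $0\le f\le w$,
$$\theta f(T')\le\sum_{u\in\mathcal S'}\min(1,f(T_u)).\tag{15}$$

The *score* of a nonempty family $\mathcal W$ is $m/|\mathcal W|^\gamma$, where $m=|\mathcal W\cap\mathcal S'|$. The root has score $\Omega(p/n^\gamma)=\Omega(1)$. We walk down the completed tree.

*A backbone step.* Let $R$ be the union of the sets $T_u\setminus\Phi$ over $u\in\mathcal W\cap\mathcal S'$. By (11), $f(R)\ge m(1-b-1/4)\ge m/2$. Also $f(R\setminus T')\le m/4$. Hence $f(T')\ge m/4$, and (15) gives $h(\mathcal S')\ge\theta m/4$.

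Each element outside $\Phi$ lies in at most $|\mathcal U|/D$ of the sets $B_u$. So $h(\mathcal U)\le|\mathcal W||\mathcal U|/D$. Choose $\xi$ uniformly at random and use the concavity of $x^\gamma$. It follows that some child multiplies the score by at least
$$\frac\theta4\Big(\frac D{|\mathcal U|}\Big)^\gamma=\Omega\Big(\frac p\tau\Big(\frac Dn\Big)^\gamma\Big)=\Omega(g^2).$$

*A hair step.* Suppose that at least half of the $u\in\mathcal W\cap\mathcal S'$ have $w(T_u\setminus\Phi')>\Delta/(2g)$. Since $w(R^*)\le\tau$, some $e\in R^*\setminus\Phi'$ lies in at least $m\Delta/(4g\tau)$ of their sets $T_u$. Its child has at most $|\mathcal W|/D$ members. So the score is multiplied by at least
$$\frac{\Delta D^\gamma}{4g\tau}=\frac g4.$$

Otherwise, at least $m/2$ of these indices have value at most $2$ in (12) for $B=T_u$. They are kept in the new stage, and $\pi_u(B'_u\cap R^*)\ge1-3b$ by (10). The score has not decreased along our walk, so
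$$m/2=\Omega\big(p\,(|\mathcal W|/n)^\gamma\big).$$
Here $|\mathcal W|$ is at least $p$ and at least the number of kept indices. Moreover, $\gamma$ can only grow in the new stage. So the new stage is sound.

Scores are at most $n=g^{4t}$, so they cannot be multiplied by $g/4$ in $12t$ consecutive steps. Hence the last case must occur, which is the desired contradiction. ∎

## 4 Discussion of the result

### 4.1 Is the exponent the right one?

The hypergraph Dense versus Random conjecture [2, Conjecture 1.5] implies that Minimum $k$-Union on $n$ sets cannot be approximated within $n^{1/4-\varepsilon}$ in polynomial time. This lower bound carries over to Minimum Hypergraph Bisection [15]. So, if the conjecture holds for randomized algorithms, the best possible exponent for bisection is exactly $1/4$. In this sense, general hypergraph cuts are no harder than the special case in which the only difficulty is the sharing of hyperedges.

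Without any conjecture, Theorem 1 shows that explicit hypergraph cuts escape the $\tilde\Omega(\sqrt n)$ oracle lower bound for balanced cuts of symmetric submodular functions [17].

### 4.2 Seeds and conductance

In [9], a cluster grows from a seed and is measured by its conductance
$$\phi(A)=\delta(A)/\min(\operatorname{vol}(A),\operatorname{vol}(V\setminus A)),$$
where $\operatorname{vol}$ is the sum of the degrees. Theorem 1 applies to this setting too.

**Corollary 2.** *Fix $\varepsilon>0$. Let $\mu$ be positive integer vertex weights of total $N$, and let $v$ be a vertex. Among the sets $A\ni v$ with $\mu(A)=k$, if there are any, the minimum cut can be approximated within $O(N^{1/4+\varepsilon})$. The expected time is polynomial in $N$ and in the size of the input.*

*Proof.* Replace each vertex $u$ by $\mu(u)$ copies, and give $v$ another $N$ copies. Tie the copies of each vertex together by a hyperedge too heavy for an approximate solution to cut. A set of $k+N$ vertices that cuts no such hyperedge must contain the copies of $v$. Apply Theorem 1 with target $k+N$. ∎

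When the volume is prescribed, the denominator of the conductance is fixed. So the best conductance of a cluster of given volume around a seed can be approximated within $O(n^{1/4+\varepsilon})$ in a regular hypergraph, and within $O(\operatorname{vol}(V)^{1/4+\varepsilon})$ in any unweighted hypergraph without isolated vertices.

## 5 Conclusion and further work

We have shown that a hypergraph cut of any exact size can be approximated within $n^{1/4+\varepsilon}$, which matches the conditional lower bound. The algorithm is global, so it does not decide the leaking conjecture of [9] for the discrete diffusion.

The exponent of the running time grows quickly as $\varepsilon\to0$, and a faster algorithm would be of interest. It would also be interesting to replace $N$ in the ratio of Corollary 2 by the number of vertices, and to adapt the exchange argument to vertex bisection.
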